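# Polynomial-Time Departure Time and Speed Optimization for Synchronized Fleets on Fixed Routes under Congestion Scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Departure Time and Speed Optimization Problem for a whole fleet on fixed routes. Vehicles are tied together by synchronization, precedence and duration constraints. On shared roads they obey Newell's car-following rule in a given order. Speed ranges and convex fuel curves vary between polygonal zones of the time–space diagram, whose boundaries do not travel downstream. Traffic is drawn from an explicit list of scenarios and is revealed during the day.

The problem is nonconvex. We show that feasibility can nevertheless be decided, and an exactly feasible adaptive policy within ε of the minimum expected cost can be found, in time polynomial in the input length and log(1/ε). For piecewise linear fuel curves the policy is exactly optimal. The numbers of vehicles, congestion periods and scenarios are all part of the input. Our method allows every linear constraint on event times with at most one positive and one negative coefficient. Allowing any other coefficient vector makes the problem NP-hard, even with one congestion period.

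**Keywords:** Speed optimization, congestion, synchronization, submodular functions.

## 1 Introduction

Once a fleet's routes are chosen, its fuel and labor costs depend on when each vehicle leaves and how fast it drives. Without congestion this is a convex problem, solved for one route by Hvattum et al. (2013), Kramer et al. (2015) and He et al. (2017). Franceschetti et al. (2013) added a congestion period at the start of the day, obtaining the *Departure Time and Speed Optimization Problem* (DSOP). Congestion destroys convexity, since leaving at once and waiting for the road to clear can both be cheaper than leaving in between. Franceschetti et al. (2016) solved the DSOP exactly as a shortest path problem. Their method treats one vehicle and one congestion period of known length, and relies on the stops forming a chain.

The chain structure is lost when vehicles exchange loads, serve a customer jointly or queue on the same road. Drexl (2012) surveys such dependencies between routes. It is also lost under uncertainty, because the plans for different scenarios must agree until these can be told apart. One could enumerate the last stop that each vehicle reaches in congestion, but $K$ vehicles with $n$ stops each give of the order of $n^K$ combinations.

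Dynamic programming is the usual tool for time-dependent scheduling of a single route (Hashimoto et al., 2008; Vidal et al., 2015). For coupled activities, Möhring et al. (2003) minimize start-time costs under time lags by a minimum cut in a time-indexed graph. Wei et al. (2017) optimize car-following trajectories on a time–space grid, and Bach (2019) minimizes continuous submodular functions by discretization. These grid methods take time that grows with the number of grid points, and a grid need not contain any feasible schedule. Bodirsky et al. (2018) give an exact polynomial algorithm for submodular costs that are piecewise linear and homogeneous. That class excludes both nonzero time lags and nonlinear fuel curves.

We solve the fleet problem in continuous time, in time polynomial in the input length and the number of digits of accuracy (Theorem 1). The routes and the vehicle order on each shared road are given, the scenarios are listed explicitly, and congestion fronts may be instantaneous, stationary or moving upstream. To our knowledge, no such algorithm was known for a synchronized fleet even with one congestion period and one scenario. We also show that our class of linear constraints cannot be enlarged unless P = NP (Theorem 2).

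The starting point is that two trajectories on the same road can exchange their tails where they cross, without changing their total cost. The earlier and the later envelope of two feasible fleet policies are therefore feasible and together no more expensive. Once we fix the traffic periods in which the vehicles pass polynomially many checkpoints, the remaining problem is convex. Its value is submodular in the chosen periods, so the exponentially many choices can be searched in polynomial time.

Several ingredients come from earlier work. Topkis (1978) showed that partial minimization preserves submodularity, and Han et al. (2022) used this for convex problems with indicator variables. Hoppe and Tardos (2000) used submodular minimization to avoid time expansion in dynamic flows. Straightening a path within a homogeneous region is classical (Mitchell and Papadimitriou, 1991). Our contribution is an exact finite description of interacting, adaptive trajectories that retains both the exchange property and convexity.

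We give the model in §2, its structure in §3 and the algorithm in §4. An example follows in §5 and conclusions in §6. The appendices contain the proofs.

## 2 Model

The planning horizon is $[0,T]$, and all numerical data are rational. Each vehicle follows a fixed route. An *event* is an arrival, a start of service, a departure or any other instant to be scheduled, and $t_i$ is the time of event $i$. A *leg* is the trip of one vehicle between consecutive stops. We write $u^+=\max\{u,0\}$, and use $\wedge$ and $\vee$ for the componentwise minimum and maximum.

### 2.1 Traffic and fuel

Each leg covers a road of some length $d>0$. Its *trajectory* is a strictly increasing Lipschitz function $\theta:[0,d]\to[0,T]$, where $\theta(x)$ is the time at which position $x$ is passed. The values $\theta(0)$ and $\theta(d)$ are the times of the leg's departure and arrival events. The derivative $\dot\theta$ is the *pace*, the inverse of the speed.

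Each road has a finite set of *fronts*. These are lines of the form

$$x=\text{const}\qquad\text{or}\qquad t=\alpha-\beta x\quad(\beta\ge 0).$$

They describe a change of road type, a change of traffic period ($\beta=0$), or a wave moving upstream ($\beta>0$). The fronts divide $[0,d]\times[0,T]$ into *zones*.

For each leg and zone $Z$, the input gives a pace interval $[\sigma_Z^-,\sigma_Z^+]\subset(0,\infty)$ and a convex *fuel curve* $c_Z$ on this interval. The fuel curve is the cost per unit of distance. We assume that its value and a subgradient at any rational point of the interval are rational and computable in polynomial time. The emissions model of Franceschetti et al. (2016) is the case $c_Z(\sigma)=A+B\sigma+C/\sigma^2$. As in that model, acceleration is neither limited nor charged.

A trajectory meets each front at most once, so the zone $Z(x)$ containing $(x,\theta(x))$ is unique for all but finitely many $x$. The trajectory is *admissible* if $\dot\theta(x)\in[\sigma^-_{Z(x)},\sigma^+_{Z(x)}]$ almost everywhere. Its cost is

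$$\operatorname{cost}(\theta)=\int_0^d c_{Z(x)}(\dot\theta(x))\,dx. \tag{1}$$

### 2.2 Windows, wages and coordination

**Windows and wages.** Each event has a list of closed intervals $I_1,I_2,\dots\subseteq[0,T]$ with $\max I_p\le\min I_{p+1}$, and an affine cost on each. The event must lie in one of these intervals. At a shared point the lowest cost applies.

This covers multiple time windows, tolls and both wage policies of Franceschetti et al. (2016). With wage rate $D\ge0$, a driver costs $Dt_{\rm return}$ under the *early policy* and $D(t_{\rm return}-t_{\rm start})$ under the *late policy*.

**Lags and overtime.** Any two events may be linked by constraints

$$\alpha t_i-\beta t_j\le b\qquad(\alpha,\beta\ge0). \tag{2}$$

With $\alpha=\beta=1$ these express service times, waiting limits, transfers, simultaneous visits, ride times and shift lengths. We also allow overtime costs $w(t_j-t_i-b)^+$ with $w\ge0$.

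**Car following.** The legs on a road use it in a given order, with trajectories $\theta_1,\theta_2,\dots$. Consecutive legs obey the rule of Newell (2002), with spacing $\delta_j\in[0,d)$ and reaction time $\tau_j\ge0$:

$$\theta_{j+1}(x-\delta_j)\ge\theta_j(x)+\tau_j\qquad\text{for all }x\in[\delta_j,d]. \tag{3}$$

For a prescribed platoon, (3) may be required with equality. Headways between different roads can be written as (2). A leg that interacts with no other is given its own copy of the road.

### 2.3 Scenarios and objective function

The input lists scenarios $\omega\in\Omega$ with probabilities $\pi_\omega$. Fronts, pace intervals, costs, windows and lags may depend on the scenario. The routes, the order on each road and the values $\delta_j,\tau_j$ do not.

A *policy* specifies all event times and trajectories in every scenario. For each pair of scenarios we are given the time $s=s(\omega,\omega')\in[0,T]$ at which the dispatcher can first distinguish them. Their plans must agree until then:

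$$t_i^\omega\wedge s=t_i^{\omega'}\wedge s,\qquad \theta^\omega(x)\wedge s=\theta^{\omega'}(x)\wedge s \tag{4}$$

for all events, legs and positions. Every scenario tree can be written in this way, and vehicles may react to news in the middle of a leg. Constraints (2) may also link different scenarios, for instance to fix an appointment in advance.

A policy $X$ is *feasible* if its trajectories are admissible and it satisfies the windows and (2)–(4). Its cost $\mathcal C(X)$ is the expected sum of the trajectory, event and overtime costs. The *fleet DSOP* is to minimize $\mathcal C$ over feasible policies. The original DSOP, on a finite horizon, is a special case with one vehicle, one scenario and a single front at the end of the congestion period.

## 3 Structural Results

### 3.1 Exchanging parts of two policies

For policies $X$ and $X'$, let $X\wedge X'$ use the earlier of their two times for every event and every position, in every scenario. Let $X\vee X'$ use the later one.

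**Proposition 1.** *If $X$ and $X'$ are feasible, then so are $X\wedge X'$ and $X\vee X'$, and*

$$\mathcal C(X\wedge X')+\mathcal C(X\vee X')\le\mathcal C(X)+\mathcal C(X').$$

In the numerical example of Franceschetti et al. (2016), the driver returns earlier under the early wage policy. The comparison argument of Topkis (1978) turns this observation into a statement about the whole fleet.

**Corollary 1.** *Let $X$ be optimal under the early wage policy and $X'$ under the late one. Then $X\wedge X'$ is optimal under the early policy and $X\vee X'$ under the late one. Optimal solutions can thus be chosen so that nothing happens earlier under the late policy.*

### 3.2 Sections, pieces and profiles

Fix a road. Let $\Delta_j=\sum_{i<j}\delta_i$ and $\Gamma_j=\sum_{i<j}\tau_i$, and replace the trajectory of its $j$th leg by

$$\varphi_j(z)=\theta_j(z-\Delta_j)-\Gamma_j,\qquad z\in[\Delta_j,\Delta_j+d].$$

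Constraint (3) now says that $\varphi_j\le\varphi_{j+1}$ on their common domain.

For every $j$, apply the same translation to the fronts of all scenarios, to the lines bounding $[0,d]\times[0,T]$, and to all lines $t=s(\omega,\omega')$. Draw all the translated lines in one diagram. Cut the $z$-axis at every line $z=\text{const}$ and at the position of every crossing of two other lines. The closed intervals between consecutive cuts are called *sections*.

Over the interior of a section $[z_0,z_1]$, the distinct lines are nonincreasing affine functions

$$a_0<a_1<\dots<a_m.$$

*Band* $r$ is the region between $a_{r-1}$ and $a_r$.

A *piece* consists of a leg, a scenario and a section in the domain of that leg. There are polynomially many pieces and bands. For a given piece, each band lies either within one translated zone or outside the translated horizon. Bands of the first kind are *available*, and their indices are consecutive.

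Let $\varphi$ be an admissible trajectory on a piece. Define

$$\rho=\varphi(z_0),\qquad \mu=\varphi(z_1),\qquad \xi_r=z_0+\operatorname{length}\{z:\varphi(z)<a_r(z)\}.$$

Since $\varphi-a_r$ is strictly increasing,

$$\varphi<a_r\ \text{ on }[z_0,\xi_r),\qquad \varphi>a_r\ \text{ on }(\xi_r,z_1]. \tag{5}$$

The *profile* of $\varphi$ is $y=(\rho,\mu,-\xi_0,\dots,-\xi_m)$. By (5), the profiles of $\varphi\wedge\varphi'$ and $\varphi\vee\varphi'$ are $y\wedge y'$ and $y\vee y'$.

The *polygon* of $y$ is the piecewise linear function through $(z_0,\rho)$, $(z_1,\mu)$ and the points $(\xi_r,a_r(\xi_r))$ with $z_0<\xi_r<z_1$.

A *label* of the piece is a pair $k=(p,q)$ of available bands with $p\le q$. We say that $\varphi$ *fits* $k$ if

$$a_{p-1}(z_0)\le\rho\le a_p(z_0),\qquad a_{q-1}(z_1)\le\mu\le a_q(z_1). \tag{6}$$

**Lemma 1.** *Every admissible trajectory on a piece fits some label. For each label $k$ there are an explicit rational polytope $P_k$ and a continuous convex function $f_k$ on $P_k$ such that:*

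*(i) If an admissible $\varphi$ fits $k$, then its profile $y$ lies in $P_k$ and $\operatorname{cost}(\varphi)\ge f_k(y)$.*

*(ii) If $y\in P_k$, then its polygon is admissible, fits $k$, has profile $y$ and costs $f_k(y)$.*

*(iii) If $y\in P_k$ and $y'\in P_{k'}$, then $y\wedge y'\in P_{k\wedge k'}$, $y\vee y'\in P_{k\vee k'}$ and*

$$f_{k\wedge k'}(y\wedge y')+f_{k\vee k'}(y\vee y')\le f_k(y)+f_{k'}(y').$$

Constraints (3) and (4) involve a continuum of positions. The next lemma shows that profiles capture them exactly.

**Lemma 2.** *Let $\varphi$ and $\varphi'$ be admissible on two pieces with the same section, and let $y$ and $y'$ be their profiles.*

*(i) If $\varphi\le\varphi'$, then $y\le y'$.*

*(ii) If $a_r$ is constant and $\varphi\wedge a_r=\varphi'\wedge a_r$, then*

$$\rho\wedge a_r=\rho'\wedge a_r,\qquad \mu\wedge a_r=\mu'\wedge a_r,\qquad \xi_u=\xi'_u\ \text{ for all }u\le r. \tag{7}$$

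*Both converses hold when $\varphi$ and $\varphi'$ are the polygons of their profiles.*

### 3.3 An exact finite formulation

We also give labels to each event in each scenario. First split its intervals at all times $s(\omega,\omega')$. A label $k$ is then the index of an interval, $P_k$ is that interval, and $f_k$ is the affine cost on it. Lemma 1(iii) holds for events with equality, because their intervals are ordered.

A *component* is a piece, or an event in one scenario. For each component, discard the labels with $P_k=\emptyset$. If no label remains, the instance is infeasible. Otherwise the remaining labels are closed under $\wedge$ and $\vee$, by Lemma 1(iii).

A *labeling* $\mathbf k$ chooses a remaining label for every component. Let $\mathcal L$ be the set of labelings and $P_{\mathbf k}$ the product of the chosen polytopes. For $\mathbf y\in P_{\mathbf k}$, let $F_{\mathbf k}(\mathbf y)$ be the sum of the chosen functions $f_k$ and the overtime costs, weighted by the scenario probabilities.

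The components are joined by four kinds of *linking constraints*:

1. Consecutive pieces of a leg have matching end times. After adding $\Gamma_j$, the first and last end times equal the times of the leg's departure and arrival events.
2. Event times satisfy (2) and (4).
3. Consecutive legs on a road satisfy $y\le y'$ on each common section in each scenario, with equality for a platoon.
4. The pieces of one leg and section in scenarios $\omega$ and $\omega'$ satisfy (7), with $a_r=s(\omega,\omega')-\Gamma_j$.

Writing each equation as two inequalities gives polynomially many inequalities of the form

$$g(\mathbf y_i)-h(\mathbf y_j)\le b. \tag{8}$$

Here $\mathbf y_i$ and $\mathbf y_j$ are single coordinates, and $g$ and $h$ are nondecreasing. Each of $g$ and $h$ is either linear or a minimum with a constant. In the second case the label determines on which side of the constant the coordinate lies. Hence the left side of (8) is affine on each $P_{\mathbf k}$.

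Let $V(\mathbf y)$ be the total violation, that is, the sum of $(g(\mathbf y_i)-h(\mathbf y_j)-b)^+$ over all these inequalities.

**Proposition 2.** *The fleet DSOP is feasible if and only if the problem*

$$\min\{F_{\mathbf k}(\mathbf y):\ \mathbf k\in\mathcal L,\ \mathbf y\in P_{\mathbf k},\ V(\mathbf y)=0\} \tag{9}$$

*is feasible, and their optimal values are equal. Every feasible solution of (9) yields a feasible policy of no greater cost. In particular, a feasible instance has an optimal policy with polynomially many speed changes.*

## 4 Submodular Formulation

### 4.1 A submodular function of the labeling

For a fixed labeling, (9) is a convex program, but it may be infeasible. To obtain a finite function on all of $\mathcal L$, we minimize the violation first and the cost second:

$$H(\mathbf k)=\min_{\mathbf y\in P_{\mathbf k}}V(\mathbf y),\qquad G(\mathbf k)=\min\{F_{\mathbf k}(\mathbf y):\mathbf y\in P_{\mathbf k},\ V(\mathbf y)\le H(\mathbf k)\}.$$

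Each $H(\mathbf k)$ is the value of a linear program of polynomial size. By Cramer's rule, we can compute an integer $Q$ of polynomial bit length that bounds the denominators of all these values. We can also compute an integer $R$ of polynomial bit length with $|F_{\mathbf k}|\le R$ on every $P_{\mathbf k}$ (see Appendix A). Put

$$M=(4R+2)Q^4,\qquad \Phi=MH+G.$$

**Proposition 3.** *For all $\mathbf k,\mathbf k'\in\mathcal L$,*

$$\Phi(\mathbf k\wedge\mathbf k')+\Phi(\mathbf k\vee\mathbf k')\le\Phi(\mathbf k)+\Phi(\mathbf k').$$

### 4.2 The algorithm

View a labeling as a vector of positive integers, and encode it by the set

$$S(\mathbf k)=\{(i,r):1\le r<\mathbf k_i\}.$$

This encoding turns $\wedge$ and $\vee$ into intersection and union. The ground set has polynomial size $N$.

The values of $G$ may be irrational, and rounding them could destroy submodularity. The last term in Step 2 restores it. Given a rational $\varepsilon\in(0,1]$, let $\eta=\varepsilon/(1+N^2)$.

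1. Construct the pieces, and find the labels with nonempty polytopes by linear programming. If a component has none, report infeasibility.
2. To evaluate a labeling $\mathbf k$, compute $H(\mathbf k)$ exactly. Then compute, deterministically, a feasible rational solution $\mathbf y^{\mathbf k}$ of the program defining $G(\mathbf k)$, with value at most $G(\mathbf k)+\eta$. Return
$$\Psi(\mathbf k)=MH(\mathbf k)+F_{\mathbf k}(\mathbf y^{\mathbf k})+\eta\,|S(\mathbf k)|\,(N-|S(\mathbf k)|).$$
3. Find a minimizer $\hat{\mathbf k}$ of $\Psi$ on $\mathcal L$ by submodular function minimization.
4. If $H(\hat{\mathbf k})>0$, report infeasibility. Otherwise output the policy given by the event times and polygons of $\mathbf y^{\hat{\mathbf k}}$.

**Theorem 1.** *For the fleet DSOP of §2, this algorithm decides feasibility exactly. On a feasible instance it returns a policy with rational event times and rational piecewise linear trajectories. The policy satisfies every constraint exactly and costs at most $\varepsilon$ more than the optimum. The running time is polynomial in the input length and the encoding length of $\varepsilon$.*

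*If all fuel curves are explicitly given piecewise linear functions, then taking $\eta=0$ gives an exactly optimal policy in polynomial time.*

Taking $\varepsilon$ to be a power of $1/2$ gives the dependence on $\log(1/\varepsilon)$ stated in the abstract. Step 3 needs $O(N^3)$ evaluations, each consisting of one linear and one convex program.

For example, suppose there is one scenario, each event has one interval, and there are $n$ legs on separate roads with $m$ time periods each. Then $N\le2n(m-1)$, however many synchronization constraints are imposed.

### 4.3 Other linear constraints

Constraints (2) are exactly the linear inequalities in which no two nonzero coefficients have the same sign. The following result is in the spirit of the maximality theorem of Bodirsky et al. (2018). Here the added constraints are convex, and the hardness comes from congestion.

**Theorem 2.** *Fix an integer vector $(\alpha_1,\dots,\alpha_r)$ with two nonzero entries of the same sign. If constraints $\sum_h\alpha_ht_{i_h}\ge b$ are allowed, then approximating the optimal cost within some fixed positive additive error is NP-hard. This holds with one scenario, one initial congestion period common to all roads, one window per event, one leg per vehicle and no shared roads.*

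Without the congestion period, the instances in the proof would be linear programs.

## 5 Numerical illustration

Two vehicles drive to a cross-dock on separate roads of lengths 1 and 2. Their arrival times $\mu_1$ and $\mu_2$ may differ by at most 1. The horizon is $[0,10]$, and congestion ends at time 6. The pace is 2 in congestion and 1 afterwards, and the fuel curve is $c(\sigma)=3\sigma$. Each driver is paid at rate 1 from time 0 until arrival.

A vehicle that covers distance $d$ and arrives at time $\mu\ge2d$ costs

$$\mu+6d-3\min\{(\mu-6)^+,d\}.$$

On its own, vehicle 1 would leave immediately and arrive at time 2. Vehicle 2 would wait for congestion to end and arrive at time 8. Table 1 gives the best coordinated schedule for each choice of arrival periods.

| | $\mu_2\le6$ | $\mu_2\ge6$ |
|---|---|---|
| $\mu_1\le6$ | 25, at $(3,4)$ | 28, at $(6,7)$ |
| $\mu_1\ge6$ | 28, at $(7,6)$ | **24**, at $(7,8)$ |

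*Table 1: Minimum cost and the arrival times $(\mu_1,\mu_2)$ that attain it.*

The schedule $(3,4)$ is a local minimum. Moving only one arrival to the other period makes it worse, even if all times are then reoptimized. The optimum requires both vehicles to wait. The inequality $25+24\le28+28$ reflects the submodularity that allows the algorithm to find such joint changes in a fleet of any size.

## 6 Conclusions

The tractability of the DSOP does not depend on the chain structure of a single route. It follows from an exchange property that survives synchronization, car following in a given order, multiple congestion periods and adaptation to an explicit list of scenarios. Within this model, a routing method can evaluate a complete set of interdependent routes to global optimality, up to any prescribed precision.

We have not tested the algorithm computationally. The proof does not cover acceleration limits, fronts moving downstream, or traffic processes with exponentially many implicit scenarios.

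## A Single-piece optimization

This appendix constructs $P_k$ and $f_k$ and proves Lemma 1.

The end times of an admissible $\varphi$ lie in the translated horizon, so (6) holds for some available $p$ and $q$. Since $\rho\ge a_{p-1}(z_0)$ and $\varphi-a_{p-1}$ is strictly increasing, we have $a_q(z_1)\ge\mu>a_{p-1}(z_1)$. Thus $p\le q$, and $\varphi$ fits a label.

Fix $k=(p,q)$. For a vector $y=(\rho,\mu,-\xi_0,\dots,-\xi_m)$, define the points

$$W_{p-1}=(z_0,\rho),\qquad W_r=(\xi_r,a_r(\xi_r))\ \ (p\le r<q),\qquad W_q=(z_1,\mu).$$

Write $W_r-W_{r-1}=(\lambda_r,u_r)$ for $p\le r\le q$. These lengths and durations are affine in $y$. Let $[\sigma_r^-,\sigma_r^+]$ and $c_r$ be the data of the zone containing band $r$. The polytope $P_k$ is defined by (6) and

$$\xi_r=z_0\ \ (r<p),\qquad \xi_r=z_1\ \ (r\ge q),$$

$$\lambda_r\ge0,\qquad \sigma_r^-\lambda_r\le u_r\le\sigma_r^+\lambda_r\qquad(p\le r\le q).$$

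On $P_k$, set

$$f_k(y)=\sum_{r=p}^q\lambda_r\,c_r(u_r/\lambda_r),$$

where a term with $\lambda_r=0$ is zero.

Each $c_r$ is continuous, because it is convex and has subgradients at both endpoints. Each summand is its perspective, and so is convex and continuous on the cone above. If $\gamma$ is a subgradient of $c_r$ at $\sigma=u_r/\lambda_r$, then $(c_r(\sigma)-\sigma\gamma,\gamma)$ is a subgradient of the summand. When $\lambda_r=0$, any allowed $\sigma$ may be used. Values and subgradients of $f_k$ are therefore computable in polynomial time.

Each $c_r$ is bounded above by its larger endpoint value and below by a supporting line at an endpoint. Together with the bounded event times, this gives the bound $R$ of §4.1.

*Proof of (i).* Let $\varphi$ fit $k$. By (5) and (6), $\xi_r=z_0$ for $r<p$ and $\xi_r=z_1$ for $r\ge q$. For $p\le r<q$, the function $\varphi-a_r$ is nonpositive at $z_0$ and nonnegative at $z_1$, so it vanishes at $\xi_r$.

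Hence $\varphi$ passes through $W_{p-1},\dots,W_q$ in order, and lies in band $r$ between $W_{r-1}$ and $W_r$. Integrating the pace bounds gives $y\in P_k$. Jensen's inequality in each band gives $\operatorname{cost}(\varphi)\ge f_k(y)$.

*Proof of (ii).* Let $y\in P_k$. If $\lambda_r=0$, then $u_r=0$ and $W_{r-1}=W_r$. Joining the points $W_r$ in order therefore gives a continuous, strictly increasing function, which is the polygon of $y$.

Both $W_{r-1}$ and $W_r$ lie in the closure of band $r$. If they are distinct, the segment between them has positive slope while the band boundaries are nonincreasing. Its relative interior thus lies strictly inside the band, and its pace $u_r/\lambda_r$ is allowed there. So the polygon is admissible and costs $f_k(y)$.

The polygon fits $k$ by (6). It meets $a_r$ at $\xi_r$ for $p\le r<q$, and its other profile coordinates are fixed by the label as in (i). Its profile is therefore $y$.

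*Proof of (iii).* Let $\varphi$ and $\varphi'$ be the polygons of $y$ and $y'$. Their minimum and maximum are strictly increasing and Lipschitz. Two Lipschitz functions have equal derivatives almost everywhere on the set where they coincide. At almost every position, the two pairs (time, pace) of $\varphi\wedge\varphi'$ and $\varphi\vee\varphi'$ are therefore those of $\varphi$ and $\varphi'$, in some order. Both envelopes are thus admissible, and

$$\operatorname{cost}(\varphi\wedge\varphi')+\operatorname{cost}(\varphi\vee\varphi')=\operatorname{cost}(\varphi)+\operatorname{cost}(\varphi'). \tag{10}$$

The bounds in (6) are nondecreasing in $p$ and $q$, so the envelopes fit $k\wedge k'$ and $k\vee k'$. Their profiles are $y\wedge y'$ and $y\vee y'$. Apply (i) to the left side of (10) and (ii) to the right side. □

## B Propositions and Proofs

We use two elementary facts. First, a nondecreasing function of one variable commutes with $\wedge$ and $\vee$. Second, for convex $\psi:\mathbb R\to\mathbb R$,

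$$\psi\big((u\wedge u')-(v\wedge v')\big)+\psi\big((u\vee u')-(v\vee v')\big)\le\psi(u-v)+\psi(u'-v'). \tag{11}$$

If the two pairs are ordered in the same way, (11) is an equality. Otherwise, say $u\le u'$ and $v\ge v'$. Then $u-v'$ and $u'-v$ lie between $u-v$ and $u'-v'$ and have the same sum, so convexity gives (11).

### B.1 Proposition 1 and Corollary 1

The argument for (10) applies to any two admissible trajectories of the same leg and scenario. The envelopes are therefore admissible and preserve the total trajectory cost. For each event, the two times are merely redistributed, so windows and total event costs are preserved. The total overtime cost does not increase, by (11).

Each of (2)–(4), and each identification of a trajectory end with an event, consists of inequalities $g(u)\le h(v)+b$ with $g,h$ nondecreasing. By the first fact, such inequalities are preserved by $\wedge$ and $\vee$. This proves Proposition 1.

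For the corollary, the two objectives satisfy $\mathcal C_{\rm late}=\mathcal C_{\rm early}-U$, where $U$ is the expected sum of the terms $Dt_{\rm start}$. Since $U(X\vee X')\ge U(X')$, Proposition 1 gives

$$\mathcal C_{\rm early}(X\wedge X')+\mathcal C_{\rm late}(X\vee X')\le\mathcal C_{\rm early}(X)+\mathcal C_{\rm late}(X').$$

Neither term on the left can be below the corresponding optimum, so both attain it. □

### B.2 Lemma 2

*Part (i).* The forward implication follows from the definition of a profile.

For the converse, $\varphi'-\varphi$ is piecewise linear and nonnegative at $z_0$ and $z_1$. It suffices to check the interior breakpoints. Note that $y\le y'$ gives $\xi'_r\le\xi_r$ for every $r$.

- At a breakpoint $z=\xi_r$ of $\varphi$, we have $\xi'_r\le z<z_1$. By (5) and continuity, $\varphi'(z)\ge a_r(z)=\varphi(z)$.
- At a breakpoint $z=\xi'_r$ of $\varphi'$, we have $z_0<z\le\xi_r$. In the same way, $\varphi(z)\le a_r(z)=\varphi'(z)$.

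*Part (ii).* Evaluating at $z_0$ and $z_1$ gives the first two equations of (7). For $u\le r$, we have $\varphi<a_u$ exactly where $\varphi\wedge a_r<a_u$. This gives $\xi_u=\xi'_u$.

For the converse, let $\xi=\xi_r=\xi'_r$. If $\xi=z_0$, both polygons are at least $a_r$ throughout the section, and we are done. Otherwise both start below $a_r$, so $\rho=\rho'$. Their breakpoints in $(z_0,\xi)$ lie on lines $a_u$ with $u<r$ and therefore coincide.

If $\xi<z_1$, both polygons take the value $a_r$ at $\xi$. If $\xi=z_1$, then $\mu,\mu'\le a_r$, so $\mu=\mu'$. In either case they coincide on $[z_0,\xi]$, and both exceed $a_r$ on $(\xi,z_1]$. □

### B.3 Proposition 2

Take a feasible policy. Give each piece a label that it fits, and each event an interval that attains its cost. Let $\mathbf y$ collect the profiles and event times. Lemma 1(i) shows that $\mathbf y\in P_{\mathbf k}$ and that $F_{\mathbf k}(\mathbf y)$ is at most the cost of the policy. Feasibility and the forward implications of Lemma 2 give $V(\mathbf y)=0$.

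Conversely, take a feasible solution of (9). By Lemma 1(ii) and the linking constraints of kind 1, its polygons join into admissible trajectories with the correct end times. The event times satisfy the windows, (2) and (4). The converses in Lemma 2 give (3) and (4) at every position. The resulting policy is feasible and costs at most $F_{\mathbf k}(\mathbf y)$.

Finally, (9) minimizes continuous functions over finitely many compact sets, so its minimum is attained when it is feasible. The corresponding policy has at most one segment per band in each piece. □

### B.4 Proposition 3

Let $\mathbf y$ and $\mathbf y'$ attain $G(\mathbf k)$ and $G(\mathbf k')$. Apply Lemma 1(iii) to every component and (11) to the overtime costs. This gives $\mathbf y\wedge\mathbf y'\in P_{\mathbf k\wedge\mathbf k'}$, $\mathbf y\vee\mathbf y'\in P_{\mathbf k\vee\mathbf k'}$ and

$$F_{\mathbf k\wedge\mathbf k'}(\mathbf y\wedge\mathbf y')+F_{\mathbf k\vee\mathbf k'}(\mathbf y\vee\mathbf y')\le G(\mathbf k)+G(\mathbf k'). \tag{12}$$

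The two elementary facts apply to every term of $V$. Hence

$$H(\mathbf k\wedge\mathbf k')+H(\mathbf k\vee\mathbf k')\le V(\mathbf y\wedge\mathbf y')+V(\mathbf y\vee\mathbf y')\le H(\mathbf k)+H(\mathbf k'). \tag{13}$$

Suppose the outer terms of (13) are equal. Then $\mathbf y\wedge\mathbf y'$ and $\mathbf y\vee\mathbf y'$ minimize $V$ on their polytopes. They are thus feasible for the programs defining $G(\mathbf k\wedge\mathbf k')$ and $G(\mathbf k\vee\mathbf k')$, and (12) proves the claim.

Otherwise the outer terms differ by at least $Q^{-4}$, since each of the four values has denominator at most $Q$. The term $MH$ then satisfies the required inequality with slack at least $4R+2$. The four values of $G$ can reduce this slack by at most $4R$. □

### B.5 Theorem 1

Besides polynomial-time linear programming, we use two published results.

**Convex minimization** (Nemirovski and Yudin, 1983; Grötschel et al., 1988). Let a nonempty rational polytope be given by inequalities. Let a convex function on it be bounded in absolute value by $R$, with values and subgradients computable in polynomial time at rational points. Then a rational point *of the polytope* with value within $\eta$ of the minimum can be found in time polynomial in the input length, $\log R$ and $\log(1/\eta)$. The method is the ellipsoid algorithm, run in the affine hull of the polytope.

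**Submodular minimization** (Grötschel et al., 1988; Schrijver, 2000). Consider a family of subsets of an $N$-element set that is closed under union and intersection. Suppose we know its smallest and largest members and, for each element of the largest, the smallest member containing it. Then a rational submodular function on the family can be minimized in polynomial time from an evaluation oracle. Schrijver's reduction to the family of all subsets, combined with Jiang (2022), uses $O(N^3)$ evaluations.

*The oracle is polynomial.* Introduce a nonnegative variable bounding the violation of each inequality (8). These inequalities are affine on $P_{\mathbf k}$, so computing $H(\mathbf k)$ is a linear program. Bounding the sum of the new variables by $H(\mathbf k)$ gives a nonempty rational polytope. Appendix A supplies the values and subgradients needed to minimize $F_{\mathbf k}$ on it.

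*The function $\Psi$ is submodular.* Put $\tilde\Phi(\mathbf k)=MH(\mathbf k)+F_{\mathbf k}(\mathbf y^{\mathbf k})$, so that $\Phi\le\tilde\Phi\le\Phi+\eta$. For comparable labelings the submodular inequality is an identity. For incomparable labelings, Proposition 3 shows that $\tilde\Phi$ violates it by at most $2\eta$. With $\chi(S)=|S|(N-|S|)$, the corresponding sets satisfy

$$\chi(S)+\chi(S')-\chi(S\cap S')-\chi(S\cup S')=2\,|S\setminus S'|\,|S'\setminus S|\ge2.$$

Thus $\Psi=\tilde\Phi+\eta\chi$ is submodular.

The lattice $\mathcal L$ is a product of explicitly listed lattices of polynomial size. The required description of the family $\{S(\mathbf k)\}$ can be read from these lists. Step 3 therefore takes polynomial time.

*The output is correct.* If the instance is infeasible, then $H>0$ on $\mathcal L$ by Proposition 2, and the algorithm reports infeasibility.

Otherwise, let $\mathcal C^*$ be the optimal cost. By Proposition 2, some labeling $\mathbf k^*$ has $H(\mathbf k^*)=0$ and $G(\mathbf k^*)=\mathcal C^*$. Then

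$$\tilde\Phi(\hat{\mathbf k})\le\Psi(\hat{\mathbf k})\le\Psi(\mathbf k^*)\le\mathcal C^*+\eta+\eta N^2/4\le\mathcal C^*+\varepsilon\le R+1.$$

If $H(\hat{\mathbf k})$ were positive, we would have $\tilde\Phi(\hat{\mathbf k})\ge M/Q-R\ge3R+2$, a contradiction. Hence $H(\hat{\mathbf k})=0$ and $F_{\hat{\mathbf k}}(\mathbf y^{\hat{\mathbf k}})\le\mathcal C^*+\varepsilon$. Proposition 2 converts this rational point into the required policy.

If the fuel curves are piecewise linear, their perspectives are maxima of linear functions. The program defining $G(\mathbf k)$ is then a linear program and can be solved exactly. The same argument applies with $\eta=0$. □

### B.6 Theorem 2

We reduce from minimum vertex cover. Assume that $\alpha_1$ and $\alpha_2$ are nonzero and have the same sign. Put

$$\nu=\min\{|\alpha_1|,|\alpha_2|\},\qquad \kappa=\frac{\nu}{|\alpha_1|+|\alpha_2|}.$$

Let $T=5$, and let congestion end at time 3. The pace is 2 before that time and 1 afterwards. The fuel curve is $c(\sigma)=\sigma$ and the wage rate is 1.

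Create a vehicle with one leg of length 1 for each vertex $v$ of the graph. A departure at time $t\in[0,3]$ gives a travel time of $2-(t-1)^+/2$. The vehicle therefore costs $4+\min\{t,1\}$ under the early wage policy and $4-(t-1)^+$ under the late one.

- If $\alpha_1,\alpha_2>0$, use the early policy and write the departure time as $t_v=1-\kappa+x_v$.
- If $\alpha_1,\alpha_2<0$, use the late policy and write it as $t_v=1+\kappa-x_v$.

Choose the departure window so that $x_v\in[0,1]$. In both cases the vehicle costs a constant plus $\min\{x_v,\kappa\}$.

For each edge $\{u,v\}$, impose the new constraint with $t_u$ and $t_v$ as its first two arguments. Fill any other arguments with the departures of extra vehicles, fixed at time 0. Choose $b$ so that the constraint reads

$$|\alpha_1|x_u+|\alpha_2|x_v\ge\nu.$$

In any feasible solution, the vertices with $x_v\ge\kappa$ form a vertex cover. Conversely, the indicator vector of any vertex cover is feasible. The optimal cost is therefore a known constant plus $\kappa$ times the minimum size of a vertex cover. An approximation with additive error $\kappa/3$ determines that size. □

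## References

F. Bach. Submodular functions: from discrete to continuous domains. *Mathematical Programming*, 175:419–459, 2019.

M. Bodirsky, M. Mamino, and C. Viola. Submodular functions and valued constraint satisfaction problems over infinite domains. arXiv:1804.01710, 2018.

M. Drexl. Synchronization in vehicle routing: a survey of VRPs with multiple synchronization constraints. *Transportation Science*, 46(3):297–316, 2012.

A. Franceschetti, D. Honhon, T. Van Woensel, T. Bektaş, and G. Laporte. The time-dependent pollution-routing problem. *Transportation Research Part B*, 56:265–293, 2013.

A. Franceschetti, D. Honhon, G. Laporte, and T. Van Woensel. A shortest-path algorithm for the departure time and speed optimization problem. Report CIRRELT-2016-64, 2016. Journal version: *Transportation Science*, 2018, doi:10.1287/trsc.2018.0820.

M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

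S. Han, A. Gómez, and J.-S. Pang. On polynomial-time solvability of combinatorial Markov random fields. arXiv:2209.13161, 2022.

H. Hashimoto, M. Yagiura, and T. Ibaraki. An iterated local search algorithm for the time-dependent vehicle routing problem with time windows. *Discrete Optimization*, 5(2):434–456, 2008.

Q. He, X. Zhang, and K. Nip. Speed optimization over a path with heterogeneous arc costs. *Transportation Research Part B*, 104:198–214, 2017.

B. Hoppe and É. Tardos. The quickest transshipment problem. *Mathematics of Operations Research*, 25(1):36–62, 2000.

L. M. Hvattum, I. Norstad, K. Fagerholt, and G. Laporte. Analysis of an exact algorithm for the vessel speed optimization problem. *Networks*, 62(2):132–135, 2013.

H. Jiang. Minimizing convex functions with rational minimizers. *Journal of the ACM*, 70(1), 2022.

R. Kramer, N. Maculan, A. Subramanian, and T. Vidal. A speed and departure time optimization algorithm for the pollution-routing problem. *European Journal of Operational Research*, 247(3):782–787, 2015.

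J. S. B. Mitchell and C. H. Papadimitriou. The weighted region problem: finding shortest paths through a weighted planar subdivision. *Journal of the ACM*, 38(1):18–73, 1991.

R. H. Möhring, A. S. Schulz, F. Stork, and M. Uetz. Solving project scheduling problems by minimum cut computations. *Management Science*, 49(3):330–350, 2003.

A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

G. F. Newell. A simplified car-following theory: a lower order model. *Transportation Research Part B*, 36(3):195–205, 2002.

A. Schrijver. A combinatorial algorithm minimizing submodular functions in strongly polynomial time. *Journal of Combinatorial Theory, Series B*, 80(2):346–355, 2000.

D. M. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 26(2):305–321, 1978.

T. Vidal, T. G. Crainic, M. Gendreau, and C. Prins. Timing problems and algorithms: time decisions for sequences of activities. *Networks*, 65(2):102–128, 2015.

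Y. Wei, C. Avcı, J. Liu, B. Belezamo, N. Aydın, P. Li, and X. Zhou. Dynamic programming-based multi-vehicle longitudinal trajectory optimization with simplified car following models. *Transportation Research Part B*, 106:102–129, 2017.
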